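# Approximate Optimal-Time Planning with Inelastic Impacts in Three Dimensions Requires Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point mass with bounded velocity and acceleration is to move from rest to rest, among fixed polyhedral obstacles in three dimensions, in the least time. Donald and Xavier gave a polynomial-time approximation scheme for the case where the point keeps a prescribed safety margin. They conjectured that the problem becomes much harder when contact is allowed. We prove this for contact with reaction forces, with no complexity-theoretic assumption. In our model contact is frictionless, reactions act along face normals, each face has its own rational coefficient of restitution, and numbers are written in binary. There is a constant $c>0$ such that, for every large fixed $n$, approximating the optimal time within a factor $c\sqrt n$ on scenes with at most $n$ vertices, edges and faces is EXPTIME-hard, and requires time exponential in the bit length. This holds in the unit cube, with unit dynamics bounds, and with all coefficients in any prescribed open subinterval of $(0,1)$, on which $c$ may depend. The order $\sqrt n$ is tight.

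## 1 Introduction

*Kinodynamic planning* asks for a fastest motion that respects both obstacles and bounds on velocity and acceleration. Donald and Xavier [DX], building on their work with Canny and Reif [DXCR], showed that it has a provably good approximation algorithm. Their robot keeps a speed-dependent distance from the obstacles. For fixed dynamics bounds and safety parameters, they come within a factor $1+\epsilon$ of the best safe time while giving up an $\epsilon$ fraction of the margin. The running time is polynomial in $1/\epsilon$, the number of obstacle vertices, and their bit length.

A robot can often do better by hitting things, since a wall turns it faster than its motors can. Donald and Xavier closed their report with the conjecture that allowing contact raises the complexity considerably, and they singled out the version in which obstacles exert reaction forces [DX, §6, item 5(c)]. Planning through contact has since become a large subject, treated mainly by numerical optimization [PCT, MAF]. Three basic questions have remained, even for a point mass:

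- Is there still a provably good approximation algorithm?
- If not, what is the best approximation ratio attainable in polynomial time?
- How long must an algorithm run to beat that ratio?

We answer them for rest-to-rest motion in three dimensions, with frictionless inelastic impacts whose coefficients may vary from face to face. There is no polynomial-time approximation scheme. The best ratio is $\Theta(\sqrt n)$ for scenes of geometric complexity $n$, and the planner that stops at every corner of a short path attains it. Improving on that planner by a large enough constant factor takes at least exponential time. This conclusion would stand even if P were equal to PSPACE.

## 2 Kinodynamic Motion Planning with Contact

A *scene* consists of polyhedral obstacles in the unit cube, a start and a goal position, bounds $a_{max}$ and $v_{max}$, and a *coefficient of restitution* $e_f\in[0,1]$ for each face $f$. All data are rational and written in binary. Let $n$ be the total number of vertices, edges and faces, and let $L$ be the bit length of the scene. Free space is closed, and $\mathbf n_f$ is the unit normal of $f$ that points into it.

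We use the usual measure formulation of frictionless contact [Bro]. A *motion* is a Lipschitz path $p$ in free space whose velocity $v$ has bounded variation and satisfies

$$dv=a\,dt+\sum_f \mathbf n_f\,d\beta_f,\qquad |a|_\infty\le a_{max},\qquad |v|_\infty\le v_{max}. \tag{1}$$

Here $a$ is the control, and the reaction $\beta_f$ is a nonnegative measure carried by the times at which $p$ lies on the closed face $f$. Two laws apply.

- **Newton's law.** If $\beta_f$ has an atom at $t$, then $\mathbf n_f\cdot v(t-)<0$ and $\mathbf n_f\cdot v(t+)=-e_f\,\mathbf n_f\cdot v(t-)$.
- **Passivity.** For $t<t'$ we have $|v(t')|_2\le |v(t)|_2+\int_t^{t'}|a|_2$.

A *solution* is a motion from rest at the start to rest at the goal. The *optimal time* is the infimum of the durations of solutions. To *approximate it within a factor* $R$ is to output a number between it and $R$ times it. No trajectory need be output.

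A motion is *regular* if it has finitely many contacts, each a transversal impact at an interior point of one face. The model also admits sliding, grazing, contact with edges, and accumulating impacts. Our fast solutions are regular, while our lower bound on duration covers all motions. The hardness result therefore holds under every stricter convention that keeps the regular motions.

### 2.1 Statement of Results

Fix a nonempty open interval $\mathcal I\subset(0,1)$.

**Theorem.** *Let $\mathcal L$ be a language decidable in time $2^{O(|\zeta|)}$ on input $\zeta$. Given a nonempty string $\zeta$ and an integer $k\ge1$, one can construct in time polynomial in $|\zeta|$ and $k$ a scene with $a_{max}=v_{max}=1$, with $n=O(k)$, with all coefficients in $\mathcal I$, and with numbers of $O(|\zeta|+\log k)$ bits, such that:*

*(a) if $\zeta\in\mathcal L$, some regular solution takes time at most $3$;*

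*(b) if $\zeta\notin\mathcal L$, solutions exist, and each takes time at least $\sqrt k/2$.*

Constants may depend on $\mathcal L$ and $\mathcal I$.

**Corollary.** *(a) There are $c>0$ and $n_0$, depending only on $\mathcal I$, such that the following holds for each fixed $n\ge n_0$. On scenes of complexity at most $n$, with unit bounds and coefficients in $\mathcal I$, approximating the optimal time within a factor $c\sqrt n$ is EXPTIME-hard. Every deterministic algorithm for it takes time $2^{\Omega(L)}$ on infinitely many inputs, where the implied constant depends on $n$.*

*(b) In every scene that has a solution, a solution within a factor $O(\sqrt n)$ of optimal can be found in polynomial time.*

These are worst-case statements about exact data. The hard scenes have exponentially small features, and they use the freedom to give different faces different coefficients. We make no claim for a single common coefficient, or for models in which a sharp edge can push along normals other than those of its faces.

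### 2.2 Review of Previous Work

The algorithm of [DX, DXCR] was extended and accelerated in [DX2, RW]. Even with an exponentially small margin, its grid can be searched in polynomial space. Without reaction forces, the exact problem is NP-hard in three dimensions [CR, DXCR] and is solvable in polynomial space in the plane [CRR]. See [Sol] for a survey.

Stronger lower bounds are known when there is an adversary or there are many bodies. Compliant motion with uncertainty is NEXPTIME-hard [CR], pursuit games are EXPTIME-hard [RT], and mechanisms with frictional linkages simulate Turing machines [RS]. We know of no earlier unconditional exponential lower bound for approximating the travel time of one fully actuated point among known, fixed obstacles.

Storing a tape in the digits of a ray, and steering the ray with mirrors, goes back to Moore [Moo] and to Reif, Tygar and Yoshida [RTY]. Recent planar constructions use curved or moving walls [MR, AJMS]. Those results concern the prediction of an uncontrolled ray from an exact initial state.

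We borrow several other ideas. *Inelastic collapse*, in which infinitely many impacts occur in finite time, is familiar from granular media [McY]. Dolmaire and Hübner-Rosenau [DH] observed, for four collapsing particles, that the plane spanned by position and velocity determines the order of collisions. Our registers are coordinates of that plane. We also use Bennett's history tape [Ben], and a second-order recurrence like Fredkin's for reversible automata [TM].

## 3 Description of the Approach

### 3.1 The Basic Idea

We build a *gate* that the robot can cross at nearly constant speed if $\zeta\in\mathcal L$, and that forces it almost to rest otherwise. A point that must stop $k$ times, at spacing about $1/k$, needs time about $\sqrt k$. This produces the gap.

The gate has to run an exponentially long computation, although every impact loses energy. We therefore make it from very thin tetrahedra with a common apex, all nearly parallel to the direction of travel. If the bundle has aperture $\eta$, each impact costs only an $O(\eta^2)$ fraction of the speed. Seen from the apex, the robot moves among fixed mirrors in a plane. The slope and intercept of its line are two registers. In a rejecting computation the impacts never end, and the robot collapses onto the apex.

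Three difficulties arise.

First, *the robot has a motor* and chooses its own entry state, so it may try to falsify the computation. The motor's influence decays geometrically as the robot nears the apex. We open the computation with an exponentially long delay, followed by a test that only an almost exactly known state can pass.

Second, *one register contracts at every step*, so the usual simulation by two stacks is unavailable. We read digits from one register and write them to the other. A coupling of strength $\eta^2$ feeds the written digits back. It feeds back the whole history too, and we choose what to write so that the history telescopes.

Third, *the register maps must be exact*, since an error of size $\eta^2$ would soon ruin the computation. We must therefore solve a system of polynomial equations in rational numbers. We arrange nine mirrors in each step so that their coefficients of restitution can be found by successive elimination.

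## 4 Outline of the Proof

The theorem follows from two lemmas, one about programs and one about geometry. All proofs are in the appendix.

### 4.1 Two-Register Programs

A *program* is a finite directed graph acting on real registers $F$ and $P$. It comes with an integer bound $K\ge5$, an integer base $B\ge20K$, and a number $h=B^{-m}$. Each arc has labels $\mu\in\{1,B\}$ and $\chi\in\{0,1\}$, and rational labels $r,w\in[-K,K]$. Traversing the arc performs the update

$$P'=w+P/B,\qquad F'=\mu(F-r)+\chi hP'. \tag{2}$$

We require that *arcs entering the same node have labels $w$ at least $1$ apart*. The node $\mathsf{accept}$ has no outgoing arc. Every other node is of one of three kinds.

- A *plain* node has one outgoing arc.
- At a *reading* node the outgoing arcs have distinct integer labels $r$. The arc with $|F-r|\le1/5$ is taken. If there is none, the run is *stuck*.
- A *test* node has three outgoing arcs and two *thresholds* $10K<x_1<x_2<10K+1$. The first arc is taken if $P+x_1F<0$. Otherwise the second is taken if $P+x_2F>0$. Otherwise the third is taken.

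Runs begin at a plain node $\mathsf{start}$ with no entering arc. A *noisy run* begins with $|F|,|P|\le1/100$. In its step $i=0,1,\dots$, arbitrary errors of modulus at most $2^{-i}/100$ may be added to the quantities compared with zero at a test node, and to the updated registers.

The *skeleton* of a program consists of the graph, the kinds of its nodes, $K$, the labels $\chi$, and the set of arcs with $\mu=1$.

**The Program Lemma.** *For $\mathcal L$ as in the theorem there is a skeleton such that, for each $B\ge20K$, the following holds with some constant $c_1$. Let $\zeta$ be nonempty and let $S\ge2^{c_1|\zeta|}$ be an integer. Put $T=S^3$, and let $m$ be the least even integer with $B^m\ge S^8$. Then labels of $O(\log S)$ bits can be computed in time polynomial in $\log S$ so that, for any thresholds:*

*(a) No noisy run gets stuck, and each keeps $|F|,|P|\le K-1$. If $\zeta\notin\mathcal L$, none reaches $\mathsf{accept}$.*

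*(b) If $\zeta\in\mathcal L$, then for some $F_0$ with $|F_0|\le B^{-T}$, the error-free run from $(F,P)=(F_0,0)$ reaches $\mathsf{accept}$ within $2T$ steps, and no tested quantity on it is zero.*

### 4.2 Funnels

Put the apex at the origin, and let the robot descend along the third coordinate. With $h=\eta^2$, define scaled coordinates and a *chart* by

$$q=(p_1/\eta,\ p_2/\eta,\ p_3),\qquad Y=(q_1,q_2)/q_3\quad(q_3>0).$$

A *funnel* is a family of obstacles, each the cone from the apex over one of finitely many disjoint triangles in the chart.

Let $d=(1,0)$ and $\omega=10K+2$. Give each node $u$ a rational point $o_u$ of the chart, with distinct second coordinates and with $o_{\mathsf{start}}=0$. The line $o_u+\mathbb Rd$ is the *baseline* of $u$. The *local coordinates* at $u$ are $\xi=Q_uq$, where

$$Q_u=\begin{pmatrix}I&-o_u\\ h\,(o_u+\omega d)^{\mathsf T}&1\end{pmatrix}.$$

For a small constant $\rho>0$, put $x=\xi_1/\xi_3$ and $y=\xi_2/(\rho\xi_3)$. A motion is *at the checkpoint of $u$ with registers $(F,P)$* when

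$$\xi=z\,(1,\ \rho(F+P),\ 1),\qquad \dot\xi=-s\,(\theta,\ \rho(\theta F+P),\ 1) \tag{3}$$

for some $z,s>0$ and $|\theta|\le1/2$. The robot is then at $x=1$, moving forward along the line $y=P+Fx$. Its height is about $z$ and its rate of descent is about $s$. The influence of the motor is measured by

$$\delta=z/(\eta s^2).$$

**The Funnel Lemma.** *For each skeleton there are an integer $B\ge20K$ and positive constants $\rho,h_0,\delta_0,C$ with the following property. Given labels and a rational $\eta>0$ with $h=\eta^2\le h_0$, one can compute, in $O(1)$ arithmetic operations, thresholds and a rational funnel with $O(1)$ faces and coefficients in $\mathcal I$.*

*Suppose a motion with $a_{max}=1$ is at the checkpoint of $u\ne\mathsf{accept}$, with $\delta\le\delta_0$ and $|F|,|P|\le K$. Suppose that no program step from this state, with errors at most $C\delta$, is stuck or takes a register outside $[-K,K]$. Then:*

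*(a) Whatever the control, the motion descends to a next checkpoint in time $O(z/s)$, and in doing so executes one such step.*

*(b) At that checkpoint $z'\le z/4$, $\ s'=s(1+O(h+\delta))\ge0.9s$, and $\delta'\le\delta/2$.*

*(c) Some impact on the way changes $v$ by at least $\eta s/C$.*

*(d) With zero control there are no errors and $s'=s(1+O(h))$. If also no tested quantity is zero, this part of the motion is regular.*

*An uncontrolled motion from the checkpoint of $\mathsf{accept}$ with $|F|,|P|\le K$ never touches the funnel again.*

### 4.3 Gates

A gate is a slab pierced by a very narrow vertical tube, with a funnel just below the tube. Impacts in the tube remove almost all horizontal velocity. A robot leaving the tube is therefore either nearly at rest already, or aimed at the checkpoint of $\mathsf{start}$. In the second case the two lemmas determine its fate. We stack $k$ gates between the start and the goal.

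## 5 Conclusions

In three dimensions, replacing a safety margin by inelastic contact with face-dependent restitution turns a problem with an approximation scheme into a provably intractable one. Several questions remain.

1. Does the bound hold when all faces share one coefficient? Our rational solution of the mirror equations depends on varying them.
2. What is the complexity of a $(1+\epsilon)$-approximation? We give no upper bound for it.
3. What happens in the plane, or for perfectly plastic or perfectly elastic impacts?
4. Does a random perturbation of the scene restore a provably good approximation algorithm?

## A Proofs

### A.1 Proof of the Program Lemma

We take $c_1$ large, so $S$ exceeds any constant that we need.

**Sweeps.** Take a Turing machine for $\mathcal L$ with one tape, infinite to the left, and with the input at its right end. It halts within $S/2-1$ steps. Give each cell four tracks: the tape symbol, a left-moving head, a right-moving head, and a record. A head entry holds the machine state. One machine step is carried out by six sweeps, alternately rightward and leftward.

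- Sweep 1 applies the transition at the head's cell. It puts the new state on the head track for its direction, and saves the old contents of the first three tracks as a record.
- Sweep 2 shifts the left-moving track one cell left.
- Sweep 3 shifts the right-moving track one cell right.
- Sweeps 4 and 6 each shift the record track one cell left. Sweep 5 does nothing.

Records move two cells per step and the head moves one. So the head always finds an empty record track, and $S$ empty cells to the left of the input suffice.

Number the sweeps $j=1,2,\dots$. Sweep $j$ carries a symbol from cell to cell. It acts on (carry, cell) pairs by an *injective* partial map $\pi_j$ that depends only on $j \bmod 6$. Indeed, a shift exchanges the carry with one track, and a transition can be undone from its record. The carry is empty at both ends of a sweep.

Number the possible cell contents, together with an end marker $\#$, as $0,\dots,M-1$, with $0$ for the empty cell. Define digits

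$$\langle\sigma\rangle_j=\sigma M^{\,j\bmod 3}\quad(j\ge1),\qquad\langle\sigma\rangle_0=0.$$

For $j\ge2$, the difference $\langle\sigma^+\rangle_{j+1}-\langle\sigma^-\rangle_{j-1}$ determines both $\sigma^+$ and $\sigma^-$.

Let $W_j$ be the tape before sweep $j$, with a marker at each end, written in the digits $\langle\cdot\rangle_j$ in the order in which sweep $j$ visits it. These words have a common length $l=O(S)$. Put $[W]=\sum_{i\ge0}W(i)B^{-i}$ and $[W_0]=0$. We have $W_1=\langle\#\rangle_1\,0^S\,W_*$, where $W_*$ encodes the input and the right marker. In particular $[W_*]\ge1$.

**Reading nodes.** All arcs leaving these nodes have $\mu=B$, and $\chi=0$ unless stated. For sweep $j$ there is a node $\mathsf{wait}_j$, which has a loop with $r=w=0$, and there are nodes $(j,a,b)$ for carries $a,b$. Whenever

$$\pi_j(a,\sigma)=(a',\sigma^+)\quad\text{and}\quad\pi_{j-1}(b',\sigma^-)=(b,\sigma),$$

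there is an arc $(j,a,b)\to(j,a',b')$ with

$$r=\langle\sigma\rangle_j,\qquad w=\langle\sigma^+\rangle_{j+1}-\langle\sigma^-\rangle_{j-1}. \tag{4}$$

Thus the program performs sweep $j$ while undoing sweep $j-1$. Formula (4) with $\sigma=\sigma^\pm=\#$ labels two more arcs, $\mathsf{wait}_j\to(j,\emptyset,\emptyset)$ and $(j,\emptyset,\emptyset)\to\mathsf{wait}_{j+1}$. The latter has $\chi=1$. For $j=1$ we omit $b$ and $\sigma^-$. Indices $j\ge2$ are identified modulo 6, so the graph is finite.

When a transition sweep reads a halting state, the arc goes to $\mathsf{accept}$ or to a node $\mathsf{trap}$, according to the verdict. These arcs get distinct integer labels $w\ge3$.

By injectivity of the $\pi_j$, an arc (4) is determined by its tail and $r$, and also by its head and $w$. The node $\mathsf{wait}_2$ is entered from sweep 1, from sweep 7, and by its loop, with three different labels $w$. So the conditions of §4.1 hold.

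**The opening.** Add the test nodes $\mathsf{reset}$ and $\mathsf{pad}$, and let $\mathsf{trap}$ be plain. The remaining arcs all have $\mu=1$:

| From | To | $r$ | $w$ | $\chi$ |
|---|---|---|---|---|
| $\mathsf{start}$ | $\mathsf{reset}$ | $1$ | $1$ | 0 |
| $\mathsf{reset}$, first arc | $\mathsf{reset}$ | $-1/T$ | $0$ | 0 |
| $\mathsf{reset}$, second arc | $\mathsf{trap}$ | $0$ | $1$ | 0 |
| $\mathsf{reset}$, third arc | $\mathsf{pad}$ | $1-1/(2S)$ | $[W_*]$ | 0 |
| $\mathsf{pad}$, first arc | $\mathsf{pad}$ | $-1/S$ | $0$ | 0 |
| $\mathsf{pad}$, second arc | $\mathsf{wait}_1$ | $1/(2S)$ | $\langle\#\rangle_1$ | 1 |
| $\mathsf{pad}$, third arc | $\mathsf{trap}$ | $0$ | $2$ | 0 |
| $\mathsf{trap}$ | $\mathsf{trap}$ | $0$ | $0$ | 0 |

Let $K$ exceed the modulus of every digit and every fixed integer label by at least 4. The skeleton depends only on $\mathcal L$.

**The ideal run.** Consider the error-free run that takes the third arc of $\mathsf{reset}$ with $F=P=0$. After $j$ loops at $\mathsf{pad}$ it has $F=(j+\frac12)/S-1$ and $P=B^{-j}[W_*]$. For $j<S$ we have $P+x_1F\le-1/S$, as one checks separately for $j\le S/2$ and $j>S/2$. For $j=S$ both tested quantities are at least $1/S$. So the run reaches $\mathsf{wait}_1$ with $P=[W_1]$ and $F=h[W_1]$.

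Put $G_{-1}=G_0=0$ and $G_j=[W_j]+B^{-l-m}G_{j-1}$. We claim that sweep $j$ begins with

$$F=hG_j,\qquad P=G_j-G_{j-2}. \tag{5}$$

This holds for $j=1$. If it holds for $j$, the base-$B$ digits of $F$ are $0^mW_j\,0^mW_{j-1}\cdots0^mW_1$. Each reading step sees $0\le F-r\le K/(B-1)<1/10$ and removes the leading digit. Unless the machine halts, the sweep ends after $l+m$ steps. Writing reverses the order of the digits, which is the order used by sweeps $j\pm1$. So $P$ becomes

$$[W_{j+1}]-[W_{j-1}]+B^{-l-m}(G_j-G_{j-2})=G_{j+1}-G_{j-1}.$$

What remains of $F$ is $hG_{j-1}$. The last arc adds $hP$, giving $hG_{j+1}$. This proves (5).

The ideal run therefore reaches the correct one of $\mathsf{accept}$ and $\mathsf{trap}$ in $O(S^2)$ steps, with $|F|,|P|\le K-3$ throughout.

**Noisy runs.** After $j$ loops at $\mathsf{reset}$, any noisy run has

$$|P|\le2^{1-j},\qquad|F-(j/T-1)|\le0.03.$$

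Hence it loops again whenever $j\le T/2$, and it leaves before $F$ reaches 1. At $\mathsf{trap}$ the register $P$ contracts and $F$ changes by at most $1/50$ in total. This disposes of runs that leave by the second arc.

If the run leaves by the third arc, the two test outcomes bound $F$ from below and from above. They give $|F|,|P|\le2^{1-T/2}$. Now compare the run with the ideal one. While they take the same arcs, each step multiplies their difference by at most $B+1$ and adds at most $2^{-T/2}$. Over $O(S^2)$ steps the difference stays below

$$(B+2)^{O(S^2)}\,2^{1-S^3/2}=o(1/S).$$

This is negligible against the margins found above. So the noisy run follows the ideal run to its verdict, which proves (a).

For (b), take $F_0=-B^{-T}/x_*$ with $x_1<x_*<x_2$. After $j$ loops at $\mathsf{reset}$ we have $P=B^{-j}$ and $F=F_0-1+j/T$. For $T/2<j<T$ this gives $P+x_1F\le B^{-T/2}-1/T<0$. For $j=T$ it gives $P+x_1F>0>P+x_2F$. So the run takes the third arc and then follows the ideal run. □

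### A.2 Products of Impacts

A *mirror* is a plane $\nu\cdot q=0$ together with a coefficient $e$, where $\nu=(\mathbf n,\nu_3)$ and $0\ne\mathbf n\in\mathbb R^2$. In the chart it is a line with normal $\mathbf n$. Put $J=\operatorname{diag}(1,1,h)$. The Euclidean normal $(\mathbf n/\eta,\nu_3)$ becomes $h^{-1}J\nu$ in scaled coordinates. So an impact multiplies $\dot q$ by

$$R=I+JX,\qquad X=-(1+e)\,\frac{\nu\nu^{\mathsf T}}{\nu^{\mathsf T}J\nu}.$$

Define the associative operation $X*X'=X+X'+XJX'$, so that

$$(I+JX)(I+JX')=I+J(X*X').$$

The *reduced product* of a list of mirrors is $X=X_N*\cdots*X_1$. It is smooth in the mirrors and in $h$, including at $h=0$. There it retains the bottom row that multiplication by $J$ erases.

At $h=0$, the matrix $R_i$ represents an affine map $\phi_i$ of the chart in homogeneous coordinates. This map fixes the mirror line and has linear part

$$\Lambda(\mathbf n,e)=I-(1+e)\,\mathbf n\mathbf n^{\mathsf T}/|\mathbf n|^2.$$

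Each $X_i$ is symmetric, and transposition reverses $*$. So at $h=0$ the matrices $I+JX$ and $I+JX^{\mathsf T}$ represent

$$\Phi=\phi_N\circ\cdots\circ\phi_1\qquad\text{and}\qquad\Phi^*=\phi_1\circ\cdots\circ\phi_N.$$

*These two maps determine every entry of $X$ except $X_{33}$.*

Write $A_i=\Lambda_i\cdots\Lambda_1$ for the *partial products*. A *chain* is a list of mirrors with a *vertex* $Y_i$ on each mirror line, such that

$$Y_{i+1}=Y_i+\tau_iA_id,\qquad\tau_i>0\quad(1\le i<N).$$

Its *legs* are the segments $Y_iY_{i+1}$. For now a leg may cross other mirrors or be parallel to its own. Since $\phi_i$ fixes $Y_i$, induction on $N$ gives

$$\Phi\Big(Y_1+\sum_{i<N}\tau_i\,d\Big)=Y_N,\qquad \Phi^*(Y_N)=Y_1+\sum_{i<N}\tau_iA_i^{\mathsf T}A_id. \tag{6}$$

As a mirror line turns through the angle $\pi$, the vector $\Lambda(\mathbf n,e)v$ goes once around the circle with diameter from $v$ to $-ev$. This circle surrounds the origin. So for fixed $e$, the mirror at a vertex is a continuous function of the incoming and outgoing directions. We may therefore move the vertices of a chain slightly and obtain a nearby chain.

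**Lemma A.1** *There is $s_1>0$ such that every invertible $2\times2$ matrix of norm at most $s_1$ is a product of matrices $\Lambda(\mathbf n,e)$ with $e\in\mathcal I$.*

**Proof:** Let $(e_0,e_1)\subset\mathcal I$ with $0<e_0<e_1<1$. For large $j$, the intervals $(e_0^j,e_1^j)$ and $(e_0^{j+2},e_1^{j+2})$ overlap. So for some $s_0>0$, every nonzero real of modulus at most $s_0$ is a product of numbers $-e$. Using two perpendicular normals, we obtain every invertible symmetric matrix of norm at most $s_0$. By polar decomposition, an invertible matrix is the product of a positive definite matrix and two symmetric orthogonal ones. Thus $s_1=s_0^3$ works. □

Consequently we can *prescribe* any sequence of invertible matrices to occur among the partial products, provided each successive ratio has norm at most $s_1$. Up to positive scalar factors, we can prescribe any sequence at all.

### A.3 Tuners

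For the $j$th mirror of a list, define its *center* $c_j$, its *axis* $\ell_j$, and a matrix $Z_j$ by

$$c_j=(R_1\cdots R_{j-1})^{-\mathsf T}\nu_j,\qquad \ell_j=(R_{j-1}\cdots R_1)^{\mathsf T}\nu_j,\qquad Z_j=\frac{c_j\ell_j^{\mathsf T}}{\nu_j^{\mathsf T}J\nu_j}.$$

The list is a *tuner* if it has nine marked mirrors, forming three successive triples, such that:

- within each triple, the centers are proportional and the axes are linearly independent;
- the centers of the three triples are linearly independent.

The nine marked $Z_j$ then form a basis of the $3\times3$ matrices. Adding mirrors at either end preserves a tuner, since a prefix applies one invertible map to all centers and another to all axes.

**Lemma A.2** *Suppose nine marked mirrors of a list have linearly independent $Z_j$ at $h=0$. Let $X$ be the reduced product at $h=0$.*

*(a) For every nearby list, every small $h\ge0$, and every $X'$ near $X$, one can replace the marked coefficients $e_j$ by $e_j(1+t_j)$ so that the reduced product becomes $X'$. The $t_j$ tend to zero with the perturbation.*

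*(b) If $h>0$, the perturbed data are rational, and the nearby list is a tuner for this $h$, then the $t_j$ are rational and are computable in $O(1)$ arithmetic operations.*

**Proof:** The replacement multiplies $R_j$ on the right by $I+t_j\Pi_j$, where $\Pi_j=J\nu_j\nu_j^{\mathsf T}/(\nu_j^{\mathsf T}J\nu_j)$ is a projection. From $R_iJ=JR_i^{\mathsf T}$ we get

$$(R_{j-1}\cdots R_1)^{-1}\,\Pi_j\,(R_{j-1}\cdots R_1)=JZ_j.$$

Index the marks by $1,\dots,9$. A reduced product $X$ is then changed to $X*(t_9Z_9)*\cdots*(t_1Z_1)$. This holds for $h>0$, and hence for $h=0$ by continuity. The partial derivatives at $t=0$ are $(I+XJ)Z_j$. They form a basis, since $I+XJ=(R_1\cdots R_N)^{\mathsf T}$ is invertible. The implicit function theorem gives (a).

For (b), let $X$ now denote the reduced product of the nearby list. The known rational matrix $E=(I+JX)^{-1}(I+JX')$ equals $E_3E_2E_1$, where $E_i$ is the contribution of triple $i$. We have $E_i=I+u_i\psi_i^{\mathsf T}$, where $u_i$ is $J$ times a center of that triple.

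The $u_i$ form a rational basis, and in this basis $E_i$ differs from $I$ only in row $i$. So the first row of $E$ determines $E_1$. The second row of $EE_1^{-1}$ then determines $E_2$, and $E_3$ follows.

Finally, write the projections of the first triple as $JZ_j=u_1\hat\ell_j^{\mathsf T}$, so that $\hat\ell_j\cdot u_1=1$. Multiplying out gives

$$\psi_1=t_3\hat\ell_3+t_2(1+t_3)\hat\ell_2+t_1(1+t_2)(1+t_3)\hat\ell_1.$$

The $\hat\ell_j$ form a rational basis, so we read off $t_3$, $t_2$, $t_1$ in turn. The other triples are treated alike. □

Call a family of chains *clean* if no vertex lies on the line of a leg that does not end at that vertex.

**Lemma A.3** *There is a clean chain, with coefficients in $\mathcal I$ and with unmarked first and last mirrors, that is a tuner at $h=0$.*

**Proof:** At $h=0$, the center $c_j$ is an equation of the image of mirror line $j$ under $\phi_1\circ\cdots\circ\phi_{j-1}$. The axis $\ell_j$ is an equation of its preimage under $\phi_{j-1}\circ\cdots\circ\phi_1$. Suppose the mirror has normal $A_{j-1}g$. By (6):

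- the center line has normal $g$ and contains $Y_1+\sum_{i<j}\tau_iA_i^{\mathsf T}A_id$;
- the axis line has normal $A_{j-1}^{\mathsf T}A_{j-1}g$ and contains $Y_1+\sum_{i<j}\tau_id$.

Use $g=(1,1)$ for the first six marks and $g=(1,-1)$ for the last three. Just before the first two marks of each triple, prescribe a multiple of $I$ as the partial product. Just before the third, prescribe a multiple of $\operatorname{diag}(1,2)$. In each triple, two axis lines are then parallel and distinct, and the third crosses them. So the axes are independent.

Call the legs between two consecutive marks a *link*. Consecutive marks with the same $g$ have the same center line exactly when

$$\sum_{i\in\text{link}}\tau_i\,\langle A_ig,A_id\rangle=0. \tag{7}$$

In each link, prescribe positive multiples of the rotations through $0$, $2\pi/3$ and $4\pi/3$. These give positive terms in (7). Also prescribe a matrix that gives a negative term. We can then choose positive $\tau_i$ so that (7) holds for the six links inside triples and fails between the third and fourth marks. Two of the three center lines are parallel and distinct, and the third crosses them. So we have a tuner.

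It remains to make it clean. The legs at a mirror are parallel only if its normal is parallel or perpendicular to the incoming leg. This does not occur at a mark. Perturb the unmarked normals so that it occurs nowhere, keeping the rule $A_{j-1}g$ at the marks. The six equations (7) have nearby positive solutions, and the independence conditions persist.

The condition that $Y_a$ lies on the line of leg $b$, where $a\ne b,b+1$, is

$$\sum_i\tau_i\det(A_id,A_bd)=0,$$

summed over the legs between them. This linear form is nonzero, because consecutive legs are not parallel. Suppose it vanished on all solutions of the six equations (7). It would then be a combination of their left sides, with a nonzero multiplier on some link. Its coefficients on the three rotation legs of that link would all have the same strict sign. This is impossible, because the directions of those legs positively span the plane. So a generic nearby solution is clean. □

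The geometric description of centers and axes also shows that translating or dilating this chain leaves it a tuner.

### A.4 One Chain for Each Arc

For an arc $u\to u'$ put $\gamma=1/B$, $\alpha=\gamma/\mu$, $D=\operatorname{diag}(\alpha,\gamma)$, and

$$H=\begin{pmatrix}\alpha&0&0\\-\gamma\rho r&\gamma&\rho w\\-\chi h\alpha&0&1\end{pmatrix}.$$

Substitution shows that $H$ maps the plane $\xi_2=\rho(F\xi_1+P\xi_3)$ to the corresponding plane for the registers $(F',P')$ of (2). We therefore want mirrors such that, for some bounded $\lambda$,

$$R_N\cdots R_1=(1+h\lambda)\,Q_{u'}^{-1}HQ_u. \tag{8}$$

Each of the four factors on the right has the form $I+JX$, with $X$ a rational function of $h,\lambda,\rho r,\rho w$ that is regular at $h=0$. For the scalar factor, $X=\operatorname{diag}(h\lambda,h\lambda,\lambda)$. Let $X^{\rm goal}$ be the $*$-product of the four.

At $h=\rho=0$, the factor $Q_u$ contributes translation by $-o_u$ to $\Phi$, and translation by $o_u+\omega d$ to $\Phi^*$. The factor $H$ contributes $Y\mapsto DY$ and $Y\mapsto DY-\chi\alpha d$, respectively. The scalar factor merely adds $\lambda$ to the $(3,3)$ entry. So at $h=\rho=0$, a list has reduced product $X^{\rm goal}$ for some $\lambda$ exactly when

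$$\begin{aligned}\Phi(Y)&=o_{u'}+D(Y-o_u),\\ \Phi^*(Y)&=o_u+\omega d+D(Y-o_{u'}-\omega d)-\chi\alpha d.\end{aligned} \tag{9}$$

Assign to the arc a first vertex $o_u+x^+d$ and a last vertex $o_{u'}+x^-d$, where

$$10K<x^+<10K+1,\qquad0<x^-<1/(10K).$$

Choose all these points distinct and independent of $B$. At a test node, place the three first vertices in the order of their arcs.

**Lemma A.4** *For all large $B$ there is a clean family of chains, one for each arc, with coefficients in $\mathcal I$. Each has the assigned end vertices, satisfies (9), and is a tuner at $h=0$. No other vertex lies on a baseline.*

**Proof:** We first ignore cleanliness. Prescribe the following, in order:

1. two partial products $V_\pm$ such that $V_\pm^{\mathsf T}V_\pm d$ is a positive multiple of $(2,\pm1)$;
2. four copies of the chain of Lemma A.3, each preceded by a partial product that is a positive multiple of $I$;
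3. the partial products $B^{-1/2}s_1^jU_j$ for $j=1,2,3$, where $U_j$ is rotation through $2\pi j/3$;
4. the partial product $D/s_1$, and finally $A_N=D$.

The first two items are chosen independently of $B$. Since $\|D\|=1/B$, Lemma A.1 permits all this when $B$ is large. By (6), conditions (9) now amount to five linear equations:

$$\sum_i\tau_i\,\big(A_id,\ \alpha,\ A_i^{\mathsf T}A_id\big)=\Big(Y_N-Y_1,\ \ x^--\alpha x^+,\ \ \big(\omega-x^++\alpha(x^--\omega-\chi)\big)d\Big). \tag{10}$$

Consider the columns of the six legs prescribed in items 1, 3 and 4. After positive rescaling, they converge as $B\to\infty$ to

$$(V_\pm d,\ 0,\ V_\pm^{\mathsf T}V_\pm d),\qquad(U_jd,\ 0,\ 0),\qquad(d/s_1,\ 1,\ 0).$$

These vectors span $\mathbb R^5$. The right side of (10) converges to $(Y_N-Y_1,\ x^-,\ (\omega-x^+)d)$, which is a combination of all six with positive weights. To see this, match the last block with $V_\pm$, then the middle entry, and then the first block with the $U_j$.

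So for large $B$ the right side is interior to the cone of these six columns. Give every other leg a sufficiently small positive $\tau_i$, keeping the proportions within each copy of the tuner. Then (10) has a positive solution.

Now we remove *incidences*, meaning a vertex on the line of a leg that does not end there, or a non-end vertex on a baseline. In each chain, reserve one copy of the tuner, which we will only translate. The end vertices stay fixed, and all remaining vertices are free to move.

Any one incidence can be destroyed by an arbitrarily small move. Indeed, the end vertices are distinct, each reserved copy is clean, and every leg outside a reserved copy has a free endpoint. The move changes the reduced products of the affected chains slightly. A vertex and a leg together meet at most two copies of the tuner in a chain, if we separate the copies by additional mirrors. So some unreserved copy contains none of the vertices in the incidence. Use its nine coefficients, by Lemma A.2(a), to restore the reduced product.

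This correction moves only vertices between the first and last marks of that copy. It moves them continuously, because the legs there meet their mirrors transversally. Earlier vertices are plainly unaffected. After the last mark, the line of travel is the preimage of the baseline of $u'$ under the remaining maps $\phi_i$, both before and after the correction. So later vertices are unaffected too, and the incidence stays destroyed.

Sufficiently small changes create no new incidence and keep the coefficients in $\mathcal I$. They also preserve transversality and the independence of the $Z_j$ in the unreserved copies. After finitely many repetitions no incidence remains. □

In the resulting family, consecutive directions of travel are never parallel. So every mirror is transversal to its incoming and outgoing directions.

### A.5 Proof of the Funnel Lemma

Fix $B$ and the chains of Lemma A.4, which we call the *base chains*. They depend only on the skeleton and on $\mathcal I$. Their description need not be computed: the finitely many rational approximations used below are constants of the reduction.

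**Exact rational mirrors.** Choose a small rational $\rho$, and let $h_0\le\rho$. Round every $\nu_i$, $e_i$ and $\lambda$ of the base chains to a rational within $\rho$.

Given $h$, go through the marks of each reserved tuner in order. Replace the second and third $\nu_j$ of each triple by $(R_1\cdots R_{j-1})^{\mathsf T}c$, where $c$ is the center of the first mark of that triple. This rule is continuous, and at $h=0$ it leaves the base mirrors unchanged. So for small $\rho$ it produces a nearby rational list that is a tuner for this $h$.

Lemma A.2 with $X'=X^{\rm goal}$ now gives rational coefficients in $\mathcal I$ for which (8) holds exactly. As $\rho\to0$, the mirrors converge to the base mirrors, uniformly in $h\le\rho$ and in the labels.

**Triangles.** On each mirror line other than the first and last of a chain, take a short segment about its vertex. The lengths are independent of $\rho$, and so small that each segment stays away from the baselines, the other vertices and segments, and all legs but its own two.

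On first and last mirrors, take the following segments, described in the local coordinates of the node concerned.

| Mirror | Segment |
|---|---|
| last mirror of an arc | $w-\frac13\le y\le w+\frac13$ |
| first mirror, at a reading node | $(r-\frac13)x\le y\le(r+\frac13)x$ |
| first mirror, first arc of a test node | $-2Kx\le y\le0$ |
| first mirror, second arc of a test node | $0\le y\le2Kx$ |
| any other first mirror | $-2Kx\le y\le2Kx$ |

These segments have length $O(\rho)$ in the chart. At a test node, let the thresholds $x_1,x_2$ be the values of $x$ at which the first two mirror lines meet $y=0$.

Behind each segment erect an isosceles triangle. Make its base angles much smaller than every angle at which a base mirror meets its incoming or outgoing direction. A nearly straight path that crosses the mirror line at such an angle, outside the segment, misses the triangle. For small $\rho$ the triangles are disjoint. Their vertices can be taken rational, and their back sides get any fixed rational coefficient in $\mathcal I$. The whole construction uses $O(1)$ arithmetic operations.

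**Zero control.** Divide lengths by $z$ and time by $z/s$. By (3), the straight continuation of the motion has $\xi_1=1-\theta t$ and $\xi_3=1-t$. Each $R_i$ fixes its mirror plane pointwise. So after $i$ impacts, the motion is the image of this straight motion under $R_i\cdots R_1$.

In the limit $\rho=h=0$, follow the mirrors of a chosen arc. The chart point runs along the baseline of $u$, along the base chain, and along the baseline of $u'$. It reaches the next checkpoint when $(1-\theta t)/(1-t)=1/\alpha$. Until then its height is bounded below, and its speed in the chart is bounded above and below.

By compactness and Lemma A.4, for small $\rho$ the actual motion stays near this path. It strikes the intermediate mirrors in their interiors and uniformly transversally. It can meet no other triangle, except those on the two baselines, which we now examine.

On leaving $u$, the robot follows $y=P+Fx$, and it meets first mirrors only where $x>10K$. At a reading node, $|y/x-r|\le\frac15+\frac1{10}<\frac13$ for the correct label $r$. So it strikes the correct segment and misses the others, with a fixed margin. At a test node, it meets the $i$th mirror line at

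$$y=(P+x_iF)(1+O(\rho))\qquad(i=1,2).$$

Also $|y|<2Kx$ with a fixed margin. So plain and test nodes behave as specified.

By (8), the robot leaves the last mirror along $y=P'+F'x$. For $0<x<1/(10K)$ we have

$$|y-w|\le K/B+1/10<1/5.$$

So it strikes that mirror within its segment. It misses the other last mirrors at $u'$, because their labels $w$ differ from its own by at least 1.

Put $\kappa=1+h\lambda$. Applying $\kappa H$ to the straight motion gives, in the original units,

$$s'=\kappa s(1-\chi h\alpha\theta),\qquad\theta'=\frac{\alpha\theta}{1-\chi h\alpha\theta},\qquad z'=\frac{\kappa\alpha z(1-\theta)}{1-(1+\chi h)\alpha\theta}.$$

Since $\alpha\le1/100$, claim (b) and the bound $|\theta'|\le1/2$ hold with room to spare. Uniform transversality gives $|\nu\cdot\dot q|=\Omega(s)$ at each impact, and the Euclidean normal $(\mathbf n/\eta,\nu_3)$ has length $O(1/\eta)$. This proves (c). An edge is touched only if a tested quantity is zero, which completes (d).

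From the checkpoint of $\mathsf{accept}$, the robot stays within $O(\rho)$ of the baseline throughout the bounded part of the chart that contains the triangles. None of them lies ahead of it. Its position and velocity are linearly independent, so it misses the apex too.

**Arbitrary control.** The constant $\rho$ is now fixed. In the rescaled $q$ coordinates, the control has size at most $\delta$. Unfold the motion by applying $(R_i\cdots R_1)^{-1}$ after its $i$th impact. The result is a $C^1$ curve with acceleration $O(\delta)$. Over the bounded time in question, it is within $O(\delta)$ of the straight motion in position and velocity.

We apply this estimate from one impact to the next. For small $\delta_0$, every strike and miss that had a fixed margin persists. Only the endpoints $y=0$ at test nodes have no margin. There the outcome can differ from the error-free one only if $|P+x_iF|=O(\delta)$, which is a permitted error.

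If the robot touches such an edge exactly, its velocity has positive component along the outward normal of the adjacent back face. By Newton's law that face gives no impulse. So the robot either passes undeflected or rebounds from the front face. These are the two outcomes already considered.

At the next checkpoint, each of $F',P',\theta',z'/z,s'/s$ is within $O(\delta)$ of its uncontrolled value for the arc taken. This proves (a) and (b), and (c) persists. □

### A.6 Proof of the Theorem

**The scene.** Take the skeleton from the Program Lemma, and then the constants from the Funnel Lemma. Let $S$ be the least power of two that exceeds $k$, $2^{c_1|\zeta|}$ and a large constant. Let $\eta=B^{-m/2}\le S^{-4}$.

The start is $(\frac12,\frac12,\frac56)$ and the goal is $(\frac12,\frac12,\frac16)$. For $i=1,\dots,k$, a horizontal slab fills the cube between the heights $\frac23-\frac{2i-1}{6k}$ and $\frac23-\frac{2i-2}{6k}$. It is pierced by an axis-parallel square tube of side $\eta^6$, centered on the line from the start to the goal.

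Below each slab place a copy of the funnel, with its apex $\eta^4$ below the lower face. Position it so that the center of the tube's exit has chart coordinates $(\frac12,0)$. Cut the cones off at height $\frac34\eta^4$ above the apex, which makes them tetrahedra. All faces without a coefficient so far get one fixed rational $e\in\mathcal I$.

The size bounds follow from the two lemmas. A polygonal path joins the start to the goal in free space, and following it with a stop at each corner gives a solution.

**Lemma A.5** *When a solution first reaches the level of the lower face of a slab, its horizontal velocity is $O(\eta^3)$.*

**Proof:** It has been inside the tube for time at least $1/(6k)$. Each horizontal coordinate is affected only by its own control and by two opposite walls. Suppose its velocity just before arrival has modulus $V$, with $(1-e)V^2\ge2\eta^6$.

Trace the motion backward. During one crossing of the tube, the squared velocity changes by at most $2\eta^6$. So within time $\eta^6/(\sqrt e\,V)$ we find a wall that the robot left with normal speed at least $\sqrt e\,V$. By Newton's law it arrived there with normal speed at least $V/\sqrt e$. Repeating, we find unbounded speeds within a total time $O(\eta^3)$, contrary to (1).

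An impact at the instant of arrival can only reduce a horizontal component. The lower face gives no impulse then, since the robot is not approaching it from below. □

**Proof of (b).** Let $\zeta\notin\mathcal L$, and consider the first arrival of a solution at the lower face of slab $i$. We claim that its speed falls to at most $2\eta$ before it descends more than $\eta^4$ further.

If its rate of descent on arrival is below $\eta$, Lemma A.5 proves the claim. Otherwise, its chart position is within $O(\eta)$ of $(\frac12,0)$. The ratios $\dot q_1/\dot q_3$ and $\dot q_2/\dot q_3$ are $O(\eta)$, and the rescaled control is at most $\eta^4/(\eta\cdot\eta^2)=\eta$. So it flies along the baseline of $\mathsf{start}$ and reaches the checkpoint at height about $\eta^4/2$, below the tops of the tetrahedra. There $F,P,\theta,\delta$ are all $O(\eta)$.

The value of $\delta$ at least halves at each step. By induction, the Funnel Lemma and part (a) of the Program Lemma show that the robot executes a noisy run that never ends. The durations $O(z/s)$ decrease geometrically, so the whole run takes finite time. Each step contains a jump in $v$ of size at least $\eta s/C$. Since $v$ has bounded variation, $s\to0$. The speed at a checkpoint is $O(s)$, so the claim follows.

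From this slow moment, the robot must descend at least $1/(3k)-\eta^4\ge1/(4k)$ to reach the next lower face, or the goal if $i=k$. By passivity, in time $1/(2\sqrt k)$ it travels at most

$$\frac{\eta}{\sqrt k}+\frac{\sqrt3}{8k}<\frac1{4k}.$$

We have found $k$ disjoint time intervals, each of length at least $1/(2\sqrt k)$. This proves (b).

**Proof of (a).** Let $\zeta\in\mathcal L$. Accelerate downward for time $\frac12$, covering a distance $\frac18<\frac16$. Use no further vertical control until the last gate has been passed.

Enter each tube with zero horizontal velocity, displaced from its center by $\eta^5\rho F_0/2$ in the second coordinate. Since $|F_0|\le B^{-T}$, this line misses the walls. Then use no control. The robot reaches the checkpoint of $\mathsf{start}$ with registers exactly $(F_0,0)$. By the two lemmas, it moves regularly to $\mathsf{accept}$ in at most $2T$ steps and leaves the funnel.

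Once it is below the apex, its horizontal displacement and velocity are $O(\eta)$. Horizontal control aligns it with the next tube, or with the goal, in time $O(\eta)$. This is far less than the $\Omega(1/k)$ available.

Over all the gates, the rate of descent changes by a factor $1+O(kTh)=1+O(S^{-4})$. So it stays between $0.45$ and $0.55$. Braking takes time at most $0.55$ and distance less than $\frac16$, so it can be done after the last gate. The total time is at most

$$\tfrac12+\frac{2/3}{0.45}+0.55<3.\qquad\square$$

### A.7 Proof of the Corollary

**(a)** Let the scenes of the theorem have complexity at most $C_1k$, and put $k=\lfloor n/C_1\rfloor$. An approximation within a factor smaller than $\sqrt k/6$ decides $\mathcal L$. For suitable $c$ and $n_0$, the factor $c\sqrt n$ is that small.

By padding, some EXPTIME-complete language is decidable in time $2^{O(|\zeta|)}$. This gives the hardness. By the time hierarchy theorem, some language decidable in time $2^{O(|\zeta|)}$ is not decidable in time $O(2^{|\zeta|})$. For fixed $n$ its scenes have $L=O(|\zeta|)$, which gives the time bound. Choose $c$ and $n_0$ to serve for both languages.

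**(b)** Let $\Delta$ be the length of a shortest free path from the start to the goal. By (1) and passivity, a solution of duration $b$ has length at most $\sqrt3\,v_{max}b$, and at most $\sqrt3\,a_{max}b^2/2$. Hence

$$b=\Omega\big(\Delta/v_{max}+\sqrt{\Delta/a_{max}}\big).$$

Papadimitriou's algorithm [Pap, CSY] finds, in time polynomial in the bit length, a free polygonal path of length at most $2\Delta$ that bends only on obstacle edges. Shortcutting along edges leaves at most two bends on each edge, and hence $O(n)$ segments. A segment of length $\Delta_i$ can be traversed from rest to rest, with no reaction forces, in time $O(\Delta_i/v_{max}+\sqrt{\Delta_i/a_{max}})$. By the Cauchy–Schwarz inequality, the total is

$$O\big(\Delta/v_{max}+\sqrt{n\Delta/a_{max}}\big)=O(\sqrt n)\,b.\qquad\square$$

## B References

[AJMS] **Adejoh, R., Jakoby, A., Mohanty, S., and Schindelhauer, C.** *How Pinball Wizards Simulate a Turing Machine,* arXiv:2510.02560 (2025).

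[Ben] **Bennett, C.** *Logical Reversibility of Computation,* IBM J. Res. Develop. 17 (1973).

[Bro] **Brogliato, B.** *Nonsmooth Mechanics,* 3rd ed., Springer (2016).

[CR] **Canny, J., and Reif, J.** *New Lower Bound Techniques for Robot Motion Planning Problems,* FOCS (1987).

[CRR] **Canny, J., Rege, A., and Reif, J.** *An Exact Algorithm for Kinodynamic Planning in the Plane,* Discrete Comput. Geom. 6 (1991).

[CSY] **Choi, J., Sellen, J., and Yap, C.** *Approximate Euclidean Shortest Paths in 3-Space,* Int. J. Comput. Geom. Appl. 7 (1997).

[DH] **Dolmaire, T., and Hübner-Rosenau, E.** *One-Dimensional Inelastic Collapse of Four Particles: Asymmetric Collision Sequences and Spherical Billiard Reduction,* arXiv:2411.10324 (2024).

[DX] **Donald, B., and Xavier, P.** *A Provably Good Approximation Algorithm for Optimal-Time Trajectory Planning,* Cornell Computer Science TR 88-947 (1988).

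[DX2] **Donald, B., and Xavier, P.** *Provably Good Approximation Algorithms for Optimal Kinodynamic Planning for Cartesian Robots and Open-Chain Manipulators,* Algorithmica 14 (1995).

[DXCR] **Donald, B., Xavier, P., Canny, J., and Reif, J.** *Kinodynamic Motion Planning,* J. ACM 40 (1993). Preliminary version in FOCS (1988).

[MAF] **Mote, M., Afman, J.-P., and Feron, E.** *A Framework for Collision-Tolerant Optimal Trajectory Planning of Autonomous Vehicles,* arXiv:1611.07608 (2016).

[McY] **McNamara, S., and Young, W.** *Inelastic Collapse and Clumping in a One-Dimensional Granular Medium,* Phys. Fluids A 4 (1992).

[Moo] **Moore, C.** *Unpredictability and Undecidability in Dynamical Systems,* Phys. Rev. Lett. 64 (1990).

[MR] **Miranda, E., and Ramos, I.** *Two-Dimensional Billiards Are Turing Complete,* arXiv:2512.19156 (2025).

[Pap] **Papadimitriou, C.** *An Algorithm for Shortest-Path Motion in Three Dimensions,* Inform. Process. Lett. 20 (1985).

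[PCT] **Posa, M., Cantu, C., and Tedrake, R.** *A Direct Method for Trajectory Optimization of Rigid Bodies Through Contact,* Int. J. Robotics Research 33 (2014).

[RS] **Reif, J., and Sun, Z.** *On Frictional Mechanical Systems and Their Computational Power,* SIAM J. Comput. 32 (2003).

[RT] **Reif, J., and Tate, S.** *Continuous Alternation: The Complexity of Pursuit in Continuous Domains,* Algorithmica 10 (1993).

[RTY] **Reif, J., Tygar, J., and Yoshida, A.** *Computability and Complexity of Ray Tracing,* Discrete Comput. Geom. 11 (1994).

[RW] **Reif, J., and Wang, H.** *Nonuniform Discretization for Kinodynamic Motion Planning and Its Applications,* SIAM J. Comput. 30 (2000).

[Sol] **Solovey, K.** *Complexity of Planning,* arXiv:2003.03632 (2020).

[TM] **Toffoli, T., and Margolus, N.** *Invertible Cellular Automata: A Review,* Physica D 45 (1990).
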